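# GREEDY FIELD INDUCTION NEARLY MATCHES THE BEST ATTRACTIVE FEATURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an approximation guarantee for the greedy induction of random fields that holds for every binary training set. Consider the best unfrustrated Boltzmann machine with $k$ couplings for a set of $N$ samples. After $O((k/\varepsilon)\log^2(Nk/\varepsilon))$ steps, the induction algorithm of Della Pietra, Della Pietra and Lafferty attains a fraction $1-\varepsilon$ of that machine's improvement in log-likelihood over the independent model. Nothing is assumed about the weights, the degrees, the temperature or the source of the data. The result extends to attractive conjunctions of higher order. The proof rests on a new inequality bounding the weights of an attractive field by its divergence from independence.

For fields without site weights we determine the number of steps up to a constant factor. As an application, we select near-optimal sparse ferromagnetic Ising models in polynomial time. An example shows that no polynomial bound holds against frustrated machines.

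# 1. Introduction

In this paper we compare the features that greedy induction selects with the best features that could have been selected. The algorithm of Della Pietra, Della Pietra and Lafferty [5] scores each candidate by its *gain*, the increase in log-likelihood available from that candidate's weight alone. It adopts the highest scorer and then refits all the weights. The optimization problem behind it, choosing the $k$ features with the most likely fitted field, is now called the minimax entropy problem [17]. Greedy selection remains the standard method, and it comes with no general guarantee [2].

To see what can go wrong, suppose that each sample contains the binary digits of two integers $Z$ and $Z'$ that differ by one, together with many copies of a bit $y$ that says which is larger. The constraint $2y-1=Z-Z'$ is enforced by a quadratic penalty, so a field with pairwise features predicts $y$ perfectly. Yet the correlation of $y$ with each digit is exponentially small. The useful features have large weights whose effects cancel, and a score that examines one weight at a time cannot see them.

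We show that this kind of failure requires *frustration*, meaning a cycle with an odd number of negative couplings. Against unfrustrated machines, the algorithm is nearly optimal on all data. It needs only $O((k/\varepsilon)\log^2(Nk/\varepsilon))$ features to come within a factor $1-\varepsilon$ of the best $k$, whatever the number of sites. The machines in the comparison may have hubs, long-range order, very rare features and hard constraints.

The argument has two parts. The first is an inequality for attractive fields at any temperature. It bounds the sum of the squared weights, each scaled by the probability of a local event, by the divergence of the field from independence, up to logarithms. The second turns this inequality into a certificate: when the largest gain is small, no attractive field with $k$ features is much better than the current field. This justifies the one-parameter gain, and it supplies a rule for ending the induction, a question raised in [5].

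Section 2 states the problem and the main result. Section 3 proves the inequality and Section 4 the certificate. Section 5 treats fields without site weights, including running time and over-training. Section 6 gives two lower bounds, and Section 7 discusses earlier work and the limits of the results.

## 2. The Selection Problem

In this section we fix notation, recall the algorithm, and state the main result. Logarithms are natural.

*2.1 Likelihood and gain.* We write $q[f]$ for an expectation, $D$ for the Kullback-Leibler divergence, and $d(a\|b)$ for the divergence between Bernoulli distributions with means $a$ and $b$. Given a reference distribution $\tilde p$ and a positive initial model $q_0$ on a finite set, the *improvement* of a field $q$ is
$$L(q)=D(\tilde p\,\|\,q_0)-D(\tilde p\,\|\,q).$$
We use three standard inequalities:
$$\nu[\varphi]-\log q_0[e^{\varphi}]\le D(\nu\,\|\,q_0),\tag{2.1}$$
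$$D(P\,\|\,Q)\ge-2\log\textstyle\sum\sqrt{PQ}\ge\|\sqrt P-\sqrt Q\|_2^2,\tag{2.2}$$
$$(a-b)^2\le 2\max(a,b)\,d(a\|b).\tag{2.3}$$

**Field Induction Algorithm** [5].

*Initial data:* A distribution $\tilde p$, a model $q^{(0)}=q_0$, and a pool of binary candidates, which may change from step to step.

*Step $t$:*

(1) Find a candidate $f$ with the largest gain $g_t=d(\tilde p[f]\,\|\,q^{(t)}[f])$, and make it active.

(2) Let $q^{(t+1)}$ maximize $L$ over the closure of the exponential family generated from $q_0$ by the active features.

Weights of either sign are allowed. Put $L_t=L(q^{(t)})$. By Propositions 3.2 and 4.2 of [5], $q^{(t)}$ agrees with $\tilde p$ on the expectation of each active feature, and
$$L_t=D(q^{(t)}\,\|\,q_0),\qquad L_{t+1}\ge L_t+g_t.\tag{2.4}$$

*2.2 Attractive fields.* Let $\tilde p$ be the empirical distribution of $N$ points of $\{0,1\}^V$. We discard constant sites, so that $m_v=\tilde p[x_v]\in[1/N,1-1/N]$. The initial model is the product distribution $\pi$ with these marginals, and the atomic features $x_v$ and $1-x_v$ are active from the start.

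Write $x_S=\prod_{v\in S}x_v$. Fix $r\ge2$ and a family $\mathcal S$ of sets with $2\le|S|\le r$. Pairs are unrestricted. For larger sets we require that each site have $m_v\le1/2$, as holds when $x_v$ indicates the less frequent letter. An *attractive field* on $F\subset\mathcal S$ has the form
$$q(x)\propto\pi(x)\exp\Big(\sum_v\lambda_vx_v+\sum_{S\in F}\theta_Sx_S\Big),\qquad\lambda_v\in\mathbf R,\quad\theta_S\ge0.\tag{2.5}$$
Let $\Gamma_k$ be the supremum of $L$ over all such fields with $|F|\le k$.

We suppose that the pool always contains, for each $S\in\mathcal S$, the features
$$x_S,\qquad x_u(1-x_S)\quad(u\in S),\qquad(1-x_u)(1-x_v)\quad\text{if }S=\{u,v\}.\tag{2.6}$$
It may contain other features as well. Our main result is the following.

**Proposition 2.1.** *There is an absolute constant $C$ such that, for every training set, every $k\ge1$ and every $\varepsilon\in(0,1)$,*
$$L_t\ge(1-\varepsilon)\Gamma_k\qquad\text{whenever}\qquad t\ge Cr^4\,\frac k\varepsilon\,\log^2\frac{Nk}\varepsilon.$$
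*With exactly $k$ steps, $L_k\ge\Gamma_k/(Cr^4\log^2(Nk))$.*

When $\mathcal S$ is the edge set of a graph, (2.6) lists the four conjunctions of atomic features along each edge. These are all candidates under the original rule of [5]. The list is unchanged when $0$ and $1$ are exchanged at a site, and such exchanges turn any unfrustrated machine into an attractive one. So in this case $\Gamma_k$ may be replaced by the optimum over all unfrustrated Boltzmann machines that use $k$ edges of the graph.

*2.3 Counting steps.* The following routine lemma converts a certificate into a bound on the number of steps.

**Lemma 2.2.** *Let $\Gamma,M>0$ and $\beta\ge0$. Suppose that $0\le L_0\le L_1\le\cdots$ satisfies*
$$\sqrt\Gamma\le\sqrt{L_t}+\sqrt{M(L_{t+1}-L_t+\beta)}\qquad\text{for all }t.$$

(1) *If $M\beta\le\varepsilon^2\Gamma/8$, then $L_t\ge(1-\varepsilon)\Gamma$ for $t\ge8M/\varepsilon$.*

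(2) *For every $k\ge1$, $\sqrt\Gamma\le(1+\sqrt{M/k})\sqrt{L_k}+\sqrt{M\beta}$.*

*Proof.* Put $z_i=1-\sqrt{L_i/\Gamma}$. If $L_t<(1-\varepsilon)\Gamma$, then $z_i>\varepsilon/2$ for all $i\le t$. For $i<t$ we then have
$$2\Gamma(z_i-z_{i+1})\ge L_{i+1}-L_i\ge\frac{z_i^2\Gamma}M-\beta\ge\frac{z_i^2\Gamma}{2M}.$$
Hence $1/z_{i+1}-1/z_i\ge1/(4M)$, so $t/(4M)<1/z_t<2/\varepsilon$. This proves (1). For (2), use a step $t<k$ with $L_{t+1}-L_t\le L_k/k$. □

## 3. The Weights of an Attractive Field

In this section we bound the weights of a field in terms of its divergence from independence.

A function $\varphi$ on $\{0,1\}^V$ is *supermodular* if its increment in each coordinate is nondecreasing in the other coordinates. Linear functions and the conjunctions $x_S$ are supermodular. We use two classical facts about a positive function $q$ with supermodular logarithm. Under the normalized $q$, nondecreasing functions have nonnegative covariance; this is the FKG inequality [8]. Summing $q$ over some of its coordinates gives another function with supermodular logarithm [13].

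We say that a positive distribution $q$ *carries* the weights $(\theta_S)_{S\in F}$, with $\theta_S\ge0$, if $\log q-\sum_S\theta_Sx_S$ is supermodular. Then $q$ also carries any subfamily of these weights. By the second fact, its marginal on $K\subset V$ carries the weights with $S\subset K$.

Throughout this section $m_v=q[x_v]$, and $\pi$ is the product of these marginals. Define
$$a_S=q[x_S],\qquad b_S=\min_{v\in S}m_v-a_S,\qquad s_S=\frac{b_S}{a_S+b_S}.$$
Thus $s_S$ is the probability that the conjunction fails, given that its rarest site is on. Call $S$ *low* if all its sites have $m_v\le1/2$, or if it is a pair with at least one such site.

**Proposition 3.1.** *Suppose that $q$ carries weights on a family $F$ of low sets, each of size between $2$ and $r$. Suppose that $m_v\in[\beta,1-\beta]$ for all $v$ and $b_S\ge\beta$ for all $S\in F$, where $\beta>0$. With $\Lambda=\log(e/\beta)$,*
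$$\sum_{S\in F}\theta_S^2\min(a_S,b_S)\le48\,r^2\Lambda^2\,D(q\,\|\,\pi).$$

The proof uses three lemmas. The first bounds a single weight. The second bounds the weight inside any set of sites, which lets us order the sites so that none is tied too heavily to its predecessors. The third shows that these ties are reflected in mutual information.

**Lemma 3.2.** *For any weight carried by $q$, $\theta_S\le|S|\log(1/b_S)$.*

*Proof.* Let $q'=qe^{-\theta_Sx_S}/Z'$, where $Z'\le1$ is the normalizing constant. For $v\in S$ we have $q'[x_v]\ge q[x_v(1-x_S)]/Z'\ge b_S/Z'$. The FKG inequality for $q'$ gives
$$a_Se^{-\theta_S}/Z'=q'[x_S]\ge\prod_{v\in S}q'[x_v]\ge(b_S/Z')^{|S|}.$$
Hence $e^{-\theta_S}\ge b_S^{|S|}$. □

Let $H$ denote entropy and $h$ the binary entropy function.

**Lemma 3.3.** *For every $K\subset V$,*
$$\sum_{S\subset K}\theta_Ss_S\le\sum_{v\in K}\frac{h(m_v)}{m_v}.$$

*Proof.* Number the sites of $K$ as $1,\dots,n$ with $m_1\ge\cdots\ge m_n$. Let $\varphi$ be the logarithm of the marginal of $q$ on $K$, and put
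$$\partial_j(x)=\varphi(x_1,\dots,x_{j-1},1,0,\dots,0)-\varphi(x_1,\dots,x_{j-1},0,0,\dots,0).$$
Write $\mathbf 1$ for the configuration of all ones. Since the marginal carries the weights inside $K$,
$$\partial_j(\mathbf 1)-\partial_j(x)\ge\sum_{S\subset K,\ \max S=j}\theta_S(1-x_{S\setminus j}).\tag{3.1}$$

Take expectations given $x_j=1$. The site $j$ is rarest in each set on the right, so that side becomes $\sum\theta_Ss_S$. With $e_j=q[\varphi(x_1,\dots,x_j,0,\dots,0)]$, the conditional expectation of $\partial_j(x)$ is $(e_j-e_{j-1})/m_j$. Summing over $j$ gives
$$\sum_{S\subset K}\theta_Ss_S\le\varphi(\mathbf 1)-e_0+\sum_{j=1}^n\frac{e_{j-1}-e_j}{m_j}
=\varphi(\mathbf 1)-e_n+\sum_{j=0}^{n-1}(e_j-e_n)\Big(\frac1{m_{j+1}}-\frac1{m_j}\Big),$$
where $m_0=1$.

Now $\varphi(\mathbf 1)\le0$ and $-e_n=H(x_1,\dots,x_n)\le\sum_ih(m_i)$. The probability of $(x_1,\dots,x_j,0,\dots,0)$ is at most that of its first $j$ coordinates, so $e_j\le-H(x_1,\dots,x_j)$. Therefore $e_j-e_n\le\sum_{i>j}h(m_i)$. The differences $1/m_{j+1}-1/m_j$ are nonnegative, so we may substitute these bounds. The total coefficient of $h(m_i)$ is then $1+(1/m_i-1)=1/m_i$. □

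For the third lemma, fix a site $v$ and a set $A$ not containing it. Let $I$ be the mutual information under $q$ between $x_v$ and $(x_u)_{u\in A}$, and let $\sigma^2=m_v(1-m_v)$. Let $F'$ consist of the sets in $F$ with $v\in S\subset A\cup\{v\}$. For these sets put
$$y_S=x_{S\setminus v},\qquad c_S=q(x_v=1,y_S=0)\;q(x_v=0,y_S=1).$$

**Lemma 3.4.**

(1) $I\ge\min\big(\sigma^2,\ \tfrac18\sum_{S\in F'}\theta_S^2c_S\big)$.

(2) *If $S\in F'$ is low, then $a_Ss_S\le8c_S+8s_SI$.*

*Proof.* Let $P_0$ and $P_1$ be the conditional laws of the sites in $A$ given $x_v=0$ and $x_v=1$, and let $\bar P$ be their unconditional law. By (2.2),
$$I\ge m_v\|\sqrt{P_1}-\sqrt{\bar P}\|^2+(1-m_v)\|\sqrt{P_0}-\sqrt{\bar P}\|^2\ge\sigma^2\|\sqrt{P_1}-\sqrt{P_0}\|^2.\tag{3.2}$$

To prove (1), let $\psi(\tau)=\log\sum P_0^{1-\tau}P_1^\tau$ and $P_\tau=e^{-\psi(\tau)}P_0^{1-\tau}P_1^\tau$ for $0\le\tau\le1$. Each $P_\tau$ has a supermodular logarithm. Moreover,
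$$R=\log(P_1/P_0)=\sum_{S\in F'}\theta_Sy_S+\text{a nondecreasing function}.$$
By the FKG inequality all covariances between the terms of $R$ are nonnegative, and $P_\tau[y_S]$ is nondecreasing in $\tau$. Hence
$$\psi''(\tau)=\operatorname{Var}_{P_\tau}R\ge\sum_{S\in F'}\theta_S^2\,P_0[y_S]\,P_1[1-y_S]=\frac X{\sigma^2},\qquad X=\sum_{S\in F'}\theta_S^2c_S.$$
Since $\psi(0)=\psi(1)=0$, we obtain $\psi(1/2)\le-X/(8\sigma^2)$. The right side of (3.2) is $2\sigma^2(1-e^{\psi(1/2)})$. As $2(1-e^{-z})\ge\min(1,z)$ for $z\ge0$, part (1) follows.

To prove (2), write $q_{ij}=q(x_v=i,y_S=j)$, so that $q_{11}=a_S$ and $q_{10}q_{01}=c_S$. Apply (3.2) to this two-by-two table, whose mutual information is at most $I$. The distance between two unit vectors is at least the sine of the angle between them, so $I\ge(\sqrt{q_{11}q_{00}}-\sqrt{q_{10}q_{01}})^2$. It follows that
$$a_Sq_{00}\le2c_S+2I.\tag{3.3}$$

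If all sites of $S$ have marginals at most $1/2$, then $q_{00}\ge1/4$ by the FKG inequality. Thus $a_S\le8c_S+8I$, which suffices because $s_S\le1$.

Otherwise $S$ is a pair whose rarer site has marginal at most $1/2$. The off-diagonal entries of the table are $b_S$ and some $c$, with $b_Sc=c_S$ and $c+q_{00}\ge1/2$. Using $a_Ss_S\le b_S$ and (3.3),
$$a_Ss_S\le2a_Ss_S(c+q_{00})\le2c_S+4s_S(c_S+I)\le6c_S+4s_SI.\qquad□$$

*Proof of Proposition 3.1.* Each set has at most $r$ sites. By Lemma 3.3, every nonempty $K$ therefore contains a site $v$ with
$$\sum_{S:\ v\in S\subset K}\theta_Ss_S\le r\,\frac{h(m_v)}{m_v}.\tag{3.4}$$
Starting from $K=V$, place such a site last, remove it, and repeat. In the resulting order, let $F_v$ be the family of sets whose last site is $v$, and let $I_v$ be the mutual information between $x_v$ and its predecessors. The chain rule gives $\sum_vI_v=D(q\,\|\,\pi)$. We claim that
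$$T_v:=\sum_{S\in F_v}\theta_S^2a_Ss_S\le24r^2\Lambda^2I_v.\tag{3.5}$$

We have $h(m_v)\le\Lambda\min(m_v,1-m_v)$, and Lemma 3.2 gives $\theta_S\le r\Lambda$. Lemma 3.4(1) leaves two cases.

In the first case $I_v\ge m_v(1-m_v)$. Since $a_S\le m_v$, (3.4) gives
$$T_v\le r^2\Lambda\,h(m_v)\le2r^2\Lambda^2I_v.$$

In the second case $\sum_{F_v}\theta_S^2c_S\le8I_v$. Then Lemma 3.4(2) and (3.4) give
$$T_v\le64I_v+8I_v\sum_{S\in F_v}\theta_S^2s_S\le(64+8r^2\Lambda^2)I_v.$$

As $r\Lambda\ge2$, (3.5) holds in both cases. Sum it over $v$ and use $\min(a_S,b_S)\le2a_Ss_S$. □

## 4. The Gain as a Certificate

In this section we return to the setting of Section 2.2 and prove the main result. It follows from a bound on $\Gamma_k$ in terms of quantities that the algorithm already computes.

**Proposition 4.1.** *Let $q$ be any distribution with marginals $m_v$, and suppose that $d(\tilde p[f]\,\|\,q[f])\le g$ for every feature $f$ in (2.6). Then for all $k$ and all $0<\beta\le1/N$,*
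$$\sqrt{\Gamma_k}\le\sqrt{D(q\,\|\,\pi)}+15\,r\log(e/\beta)\sqrt{k(g+\beta)}.$$

The best field on a family $F$ may have infinite weights, so we first move it away from the boundary. Fix $F$ with $|F|\le k$. For $\beta\ge0$, let $\Gamma(\beta)$ be the supremum of $L-\beta\sum_S\theta_S$ over the fields (2.5). Write $\Lambda=\log(e/\beta)$.

**Lemma 4.2.** *For $0<\beta\le1/N$ the supremum is attained at a field $q^\beta$. This field has marginals $m_v$, and $q^\beta[x_S]=\tilde p[x_S]-\beta$ whenever $\theta_S>0$. Moreover,*
$$D(q^\beta\,\|\,\pi)=\Gamma(\beta)\le\Gamma(0)\le\Gamma(\beta)+rk\beta\Lambda.$$

*Proof.* Let $\nu$ be the law of the configuration $x_v=\mathbf 1\{U\le m_v\}$, where $U$ is uniform on $[0,1]$. It has marginals $m_v$, and $\nu[x_S]=\min_{v\in S}m_v\ge\tilde p[x_S]$. By (2.1), $L\le D(\nu\,\|\,\pi)$ on all attractive fields. The penalty therefore confines $\theta$ to a bounded set. For bounded $\theta$ the objective tends to $-\infty$ as $|\lambda|\to\infty$, because $0<m_v<1$. So the supremum is attained.

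The first-order conditions give the stated expectations, and these give $D(q^\beta\,\|\,\pi)=\Gamma(\beta)$. They also show that $b_S\ge\beta$ under $q^\beta$ whenever $\theta_S>0$. By Lemma 3.2, $\theta_S\le r\log(1/\beta)$.

The function $\Gamma(\cdot)$ is convex and nonincreasing, has $-\sum_S\theta_S$ as a subgradient, and tends to $\Gamma(0)$ at zero. Hence
$$\Gamma(0)-\Gamma(\beta)\le\int_0^\beta rk\log(1/z)\,dz=rk\beta\Lambda.\qquad□$$

*Proof of Proposition 4.1.* Let $\theta$ be the weights of $q^\beta$, and discard the sets with $\theta_S=0$. Apply (2.1) with $\nu=q$ and $\varphi=\log(q^\beta/\pi)$. The site terms cancel, since $q$ and $q^\beta$ have the same marginals, and we obtain
$$\Gamma(\beta)\le D(q\,\|\,\pi)+\sum_S\theta_S(\Delta_S-\beta),\qquad\Delta_S=\tilde p[x_S]-q[x_S].\tag{4.1}$$

Suppose that $S$ is low, and compute $a_S$ and $b_S$ under $q^\beta$. We claim that
$$\Delta_S-\beta\le\sqrt{2gw_S}+2g,\qquad w_S=\min(a_S,b_S).\tag{4.2}$$
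We may assume $\Delta_S>0$. Inequality (2.3) for the feature $x_S$ gives
$$\Delta_S\le\sqrt{2g(a_S+\beta)}\le\sqrt{2ga_S}+g/2+\beta.$$
Now let $u$ be a rarest site of $S$. The feature $x_u(1-x_S)$ has expectation $b_S-\beta$ under $\tilde p$ and $b_S-\beta+\Delta_S$ under $q$. By (2.3), $\Delta_S^2\le2g(b_S+\Delta_S)$, so $\Delta_S\le\sqrt{2gb_S}+2g$. This proves (4.2).

A set that is not low is a pair with both marginals above $1/2$. Exchange $0$ and $1$ at every site. This preserves supermodularity, changes $x_S$ by a linear function, and makes $S$ low. It leaves $\Delta_S$, $b_S$ and the four candidates on $S$ unchanged. Thus (4.2) holds for these pairs too, with $w_S$ computed after the exchange.

Apply Proposition 3.1 once to the low sets and once, after the exchange, to the remaining pairs. The result is
$$\sum_S\theta_S^2w_S\le96r^2\Lambda^2\,\Gamma(0).$$
Combine this with (4.1), (4.2), the Cauchy-Schwarz inequality, the bound $\theta_S\le r\Lambda$, and Lemma 4.2:
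$$\Gamma(0)\le D(q\,\|\,\pi)+r\Lambda\sqrt{192\,kg\,\Gamma(0)}+2r\Lambda k(g+\beta).$$
For nonnegative numbers, $z^2\le Az+B$ implies $z\le A+\sqrt B$. Since $2r\Lambda\le r^2\Lambda^2$ and $\sqrt{192}+1<15$, the asserted bound holds for $\sqrt{\Gamma(0)}$. Maximize over $F$. □

*Proof of Proposition 2.1.* We may assume $\Gamma_k>0$. Then $\tilde p[x_S]>\pi[x_S]$ for some $S\in\mathcal S$, since otherwise (2.5) is optimized at $\pi$. The difference is at least $N^{-r}$, so Pinsker's inequality gives $\Gamma_k\ge2N^{-2r}$.

By Proposition 4.1 and (2.4), the hypothesis of Lemma 2.2 holds with $\Gamma=\Gamma_k$ and $M=225r^2k\log^2(e/\beta)$. Take $\beta=(\varepsilon/Nk)^{cr}$. For a sufficiently large absolute constant $c$ we have $M\beta\le\varepsilon^2\Gamma_k/8$, while $M=O(r^4k\log^2(Nk/\varepsilon))$. Part (1) of the lemma gives the first assertion. Part (2), with $\varepsilon=1/2$, gives the second. □

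## 5. Application: Ferromagnets Without Site Weights

In this section there are no free site weights. We obtain explicit constants with no dependence on $N$, and the alphabet need not be binary.

*5.1 Cooperative features.* Let $q_0$ be positive on a finite set. Call a finite family $\mathcal A$ of nonconstant binary features *cooperative* if any two of its members have nonnegative covariance under every field $q_\theta\propto q_0e^{\theta\cdot f}$ with $\theta\ge0$.

A sufficient condition is that $A\mapsto\log q_0[\prod_{f\in A}f]$ be finite and supermodular. To see this, give each $A\subset\mathcal A$ probability proportional to $q_0[\prod_Af]\prod_A(e^{\theta_f}-1)$, as in the random-cluster representation. The probability that $A$ contains a given set $B$ is then $q_\theta[\prod_Bf]\prod_B(1-e^{-\theta_f})$, and the FKG inequality applies.

The condition holds for the Ising and Potts features $\delta(\omega_u,\omega_v)$ under the uniform distribution, because the rank of a set of edges is submodular. It also holds for conjunctions $x_S$ under any product distribution. Put
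$$\kappa=1+\max\Big(0,\ \max_{f\in\mathcal A}\log\frac{1-q_0[f]}{q_0[f]}\Big),$$
so that $\kappa=1$ for the Ising model.

For $F\subset\mathcal A$ and $a\in[0,1]^{\mathcal A}$, define
$$G_F(a)=\sup_{\theta\in[0,\infty)^F}\big(\theta\cdot a-\log q_0[e^{\theta\cdot f}]\big),\qquad\Gamma_k(a)=\max_{|F|\le k}G_F(a).$$
For $a=\tilde p[f]$, the number $\Gamma_k(a)$ is the best improvement available from $k$ features with nonnegative weights. By *forward selection* we mean starting from $F=\emptyset$ and repeatedly adding the feature that increases $G_F(a)$ most. We write $L_t$ for its value after $t$ steps.

**Proposition 5.1.** *Run either the Field Induction Algorithm with a pool containing $\mathcal A$, taking $a=\tilde p[f]$, or forward selection for any $a$. Then for all $k\ge1$ and $\varepsilon\in(0,1)$,*
$$L_t\ge(1-\varepsilon)\Gamma_k(a)\quad\text{for }t\ge\frac{16\kappa k}\varepsilon,\qquad L_k\ge\frac{\Gamma_k(a)}{(1+\sqrt{2\kappa})^2}.$$

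The proof uses a Lipschitz property of $\sqrt{G_F}$. Write $\alpha(z)=\arcsin\sqrt z$.

**Lemma 5.2.** *If $a\le a'$ coordinatewise, then*
$$\sqrt{G_F(a')}-\sqrt{G_F(a)}\le\Big(2\kappa\sum_{f\in F}\big(\alpha(a'_f)-\alpha(a_f)\big)^2\Big)^{1/2}.$$

*Proof.* The function $G_F$ is continuous along increasing sequences, so we may assume that all coordinates are below $1$. Let $\ell(\theta)=\theta\cdot a-\log q_0[e^{\theta\cdot f}]$. Its mixed partial derivatives are nonpositive. Hence $\ell(\theta)\le\sum_f\ell(\theta_fe_f)$, which shows that the supremum is attained, with maximizers locally bounded in $a$. At a maximizer $\theta$, the same sign condition gives
$$G_F(a)=\ell(\theta)-\ell(0)\ge\sum_f\big(\ell(\theta)-\ell(\theta-\theta_fe_f)\big).$$

Suppose $\theta_f>0$, so that $q_\theta[f]=a_f$. Let $\varsigma$ be the logistic function, and write $a_f=\varsigma(z)$. The term of $f$ in the last sum equals
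$$\int_0^{\theta_f}(\theta_f-s)\,\varsigma'(z-s)\,ds.\tag{5.1}$$
If $\theta_f\le2z$, then $\varsigma'(z-s)\ge\varsigma'(z)$ throughout, and (5.1) is at least $\varsigma'(z)\theta_f^2/2$.

Suppose instead that $\theta_f>2z$. Cooperativity gives $\varsigma(z-\theta_f)\ge q_0[f]$, so $\theta_f\le z+\kappa-1$, and hence $\theta_f\le2\kappa-2$. Since $\varsigma'(z-s)\ge e^{-s}\varsigma'(z)$, (5.1) is at least
$$\varsigma'(z)(\theta_f-1+e^{-\theta_f})\ge\frac{\varsigma'(z)\theta_f^2}{2+\theta_f}\ge\frac{\varsigma'(z)\theta_f^2}{2\kappa}.$$
Together the two cases give
$$\sum_f\theta_f^2\,a_f(1-a_f)\le2\kappa\,G_F(a).\tag{5.2}$$

Now move from $a$ to $a'$ in unit time, with each $\alpha(a_f)$ increasing at a constant speed $u_f$. Along this path $G_F$ is Lipschitz. Almost everywhere its derivative is $\sum_f2\theta_fu_f\sqrt{a_f(1-a_f)}$, which by (5.2) is at most $2|u|\sqrt{2\kappa G_F}$. Integrating proves the lemma. □

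*Proof of Proposition 5.1.* By (2.2),
$$d(z\|z')\ge-2\log\cos\big(\alpha(z)-\alpha(z')\big)\ge\big(\alpha(z)-\alpha(z')\big)^2.\tag{5.3}$$
For any distribution $q$, put $\underline a_f=\min(a_f,q[f])$. Inequality (2.1) gives $G_F(\underline a)\le D(q\,\|\,q_0)$. Lemma 5.2 therefore implies
$$\sqrt{\Gamma_k(a)}\le\sqrt{D(q\,\|\,q_0)}+\Big(2\kappa k\,\max_f d(a_f\|\underline a_f)\Big)^{1/2}.\tag{5.4}$$
For the Field Induction Algorithm, (5.4) and (2.4) give the hypothesis of Lemma 2.2 with $M=2\kappa k$ and $\beta=0$.

For forward selection, fix the current set $F$. Suppose first that all $a_f<1$, and let $q$ be the maximizing field on $F$. The first-order conditions give $D(q\,\|\,q_0)=G_F(a)$. Raising the weight of $f$ alone shows that $G_{F\cup\{f\}}(a)-G_F(a)\ge d(a_f\|\underline a_f)$. Thus
$$\sqrt{\Gamma_k(a)}\le\sqrt{G_F(a)}+\Big(2\kappa k\,\max_f\big(G_{F\cup\{f\}}(a)-G_F(a)\big)\Big)^{1/2}.\tag{5.5}$$
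Increasing limits extend (5.5) to all $a$, and Lemma 2.2 applies again. □

*5.2 Polynomial time.* For the ferromagnetic Ising model the expectations can be computed efficiently at every temperature.

**Corollary 5.3.** *Given $N$ binary samples on a graph, let $\Gamma_k$ be the best improvement over the uniform distribution achieved by a zero-field ferromagnetic Ising model on $k$ edges. In randomized time polynomial in $|V|$, $N$ and $1/\varepsilon$, one can find such a model with $O(k/\varepsilon)$ edges and improvement at least $(1-\varepsilon)\Gamma_k$. One can also find one with at most $k$ edges and improvement at least $\Gamma_k/6$.*

*Proof.* If no edge has agreement frequency above $1/2$, then $\Gamma_k=0$. Otherwise $\Gamma_k\ge1/(2N^2)$, so inverse polynomial additive errors suffice.

Since $q_\theta[f]\ge\varsigma(\theta_f)$, we have $\partial\ell/\partial\theta_f\le e^{-\theta_f}$. Capping the weights at $T$ therefore costs at most $|F|e^{-T}$. The function $\ell$ is concave, and its Hessian has norm at most $|F|$. The algorithm of Jerrum and Sinclair [11] evaluates it to any inverse polynomial accuracy in randomized polynomial time. So projected gradient ascent with finite differences computes $G_F(a)$ to such accuracy, together with nearly optimal weights.

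We can thus run forward selection with each increment within $\beta$ of the best, for any inverse polynomial $\beta$. Apply (5.5) and Lemma 2.2 with $M=2k$ and $\varepsilon/2$ in place of $\varepsilon$, and note that $(1+\sqrt2)^2<6$. □

*5.3 Over-training.* Suppose now that the samples are drawn independently from an arbitrary distribution $p$. As in [6], we relax the empirical constraints to confidence bounds. Fix $\delta\in(0,1)$, let $\tau=\log(2|\mathcal A|/\delta)/N$, and define $a$ by
$$\alpha(a_f)=\big(\alpha(\tilde p[f])-\sqrt\tau\big)_+.$$

**Corollary 5.4.** *With probability at least $1-\delta$, the fields $q^{(t)}$ produced by forward selection for $a$ satisfy*
$$D(p\,\|\,q_0)-D(p\,\|\,q^{(t)})\ge(1-\varepsilon)\Big(\sqrt{\Gamma_k(p[f])}-\sqrt{8\kappa k\tau}\Big)_+^2$$
*for all $k$, all $\varepsilon\in(0,1)$ and all $t\ge16\kappa k/\varepsilon$.*

*Proof.* By Chernoff's bound, with probability at least $1-\delta$ we have $d(\tilde p[f]\|p[f])\le\tau$ for every $f$. Then (5.3) gives $0\le\alpha(p[f])-\alpha(a_f)\le2\sqrt\tau$. The weights are nonnegative and $a_f\le p[f]$, so the left side of the claim is at least $L_t$. Apply Proposition 5.1 and then Lemma 5.2. □

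## 6. Two Lower Bounds

In this section we show that the restriction to unfrustrated fields cannot be dropped, and that the number of steps in Proposition 5.1 has the right order.

*6.1 Frustration.* We first make the example of the introduction precise.

**Proposition 6.1.** *For all integers $b\ge2$ and $J\ge1$ there are a graph and a set of $N\le8\cdot4^b$ samples with the following properties. Boltzmann machines using $k\le2b(J+b)$ edges attain an improvement greater than $J\log2$. The Field Induction Algorithm, with the four conjunctions on each edge as its pool, has $L_t\le2b\log2+8$ for all $t\le4^b$.*

With $J=b^2$, no constant fraction of the optimum is reached in $\exp(\Omega(k^{1/3}))$ steps, although $\log N=O(k^{1/3})$.

*Proof.* Let $T$ be uniform on $\{0,\dots,2^b-2\}$ and let $y$ be an independent fair bit. Put $Z=T+y$ and $Z'=T+1-y$. The sites are the $2b$ binary digits of $Z$ and $Z'$, which form a clique, and $J$ copies $y_j$ of $y$, each joined to all the digits.

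Let $\eta=1/(2^b-1)$. Add $4^b$ isolated edges. Each carries a copy of one further pair of bits, independent of $(T,y)$, whose agreeing values each have probability $(1+2\eta)/4$ and whose disagreeing values each have probability $(1-2\eta)/4$. All marginals are $1/2$, and $8(2^b-1)^2$ samples realize this distribution exactly.

As $\lambda\to\infty$, the field proportional to $\exp\big(-\lambda\sum_j(2y_j-1-Z+Z')^2\big)$ converges on the main component to the law of the data. Its improvement tends to
$$(J+2b)\log2-\log(2^{b+1}-2)>J\log2.$$

Under $\tilde p$, the table of $y_j$ and any digit has entries $(1\pm\eta)/4$. Until an edge at $y_j$ is chosen, the same table under the model has entries $1/4$. An unused isolated edge therefore always offers a larger gain, and no edge at any $y_j$ is chosen in the first $4^b$ steps. The digits contribute at most $2b\log2$ to $L_t$. Each isolated edge contributes at most $4\eta^2$, and $4^b\cdot4\eta^2<8$. □

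*6.2 The number of steps.* The factors $\kappa$ and $1/\varepsilon$ are both needed, even together.

**Proposition 6.2.** *For every even $k$ and every $\varepsilon\le1/24$, there are data and cooperative pools, with $\kappa$ arbitrarily large, on which the Field Induction Algorithm has $L_t<(1-\varepsilon)\Gamma_k$ for all $t\le\kappa k/(576\varepsilon)$.*

*Proof.* Let $\eta=3\varepsilon$, let $b\ge1/\varepsilon$ be an integer, and let $q_0$ be uniform. Take $k/2$ disjoint pairs of blocks $A,B$, each block having $b$ binary sites. In the data each block is constant. The values of $(A,B)$ are $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $1/2$, $\eta$, $\eta$ and $1/2-2\eta$. Add more than $\kappa k/\varepsilon$ further sites, each with mean $1/2+2\eta$. The pool consists of these further sites and the features $x_A$, $x_B$ and $x_Ax_B$. It is cooperative, with $\kappa=1+\log(4^b-1)\le3b\log2$.

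Put $W=(k/2)\,b\log2$. The features $x_A$ and $x_B$ give
$$\Gamma_k\ge k\,d(\tfrac12+\eta\,\|\,2^{-b})\ge(1+\eta)W.$$

Initially $x_Ax_B$ has gain between $(b-1)\log2$ and $b\log2$, while every other candidate has gain at most $(\frac12+\eta)b\log2$. The algorithm therefore begins with the $k/2$ features $x_Ax_B$, which contribute at most $W$.

After this the model gives each $x_A$ and $x_B$ the expectation $\frac12+\frac1{2(2^b+1)}$, which lies in $[\frac12,\frac12+\eta]$. Their gains are now below those of the further sites, which equal $d(\frac12+2\eta\,\|\,\frac12)\le16\eta^2$. For $t\le\kappa k/(576\varepsilon)\le W/(32\eta)$ we conclude that
$$L_t\le W+16\eta^2t\le(1+\eta/2)W<(1-\varepsilon)\Gamma_k.\qquad□$$

## 7. Relations to Earlier Work and Open Questions

In this section we place the results among other approaches to feature selection and say what remains open.

*7.1 Tractable structures.* Chow and Liu [3] solve the selection problem exactly for trees, and Karger and Srebro [12] approximate it for bounded treewidth. Both use an explicit decomposition of the likelihood, which is unavailable on the arbitrary graphs considered here. Measuring a field by its improvement over independence follows [12]. The review [2] surveys exact solutions and greedy methods for minimax entropy.

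*7.2 Greedy convex optimization.* One family of guarantees for greedy selection depends on the $\ell_1$ norm of the competing weights, as in Shalev-Shwartz, Srebro and Zhang [15]. Lemma 2.2 and the linearization (4.1) come from that tradition. Another family assumes restricted strong convexity or approximate submodularity [4,7]. It includes the analysis of greedy graphical model selection by Jalali, Johnson and Ravikumar [10]. Our new ingredients are Proposition 3.1 and Lemma 5.2, which remove the need for such assumptions on the weights or the data.

*7.3 Positivity.* Slawski and Hein [16] showed that a sign constraint can take the place of regularization in least squares. Lauritzen, Uhler and Zwiernik [14] study maximum likelihood for totally positive binary models. Bresler, Koehler and Moitra [1] use a correlation inequality to analyze a different greedy method, for data generated by a ferromagnet of bounded degree. Our inequalities are in the spirit of these works, but they concern the global likelihood of arbitrary data.

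*7.4 Limits of the results.* Proposition 2.1 counts induction steps and assumes exact expectations. It is not a bound on running time. With site weights of both signs, approximating ferromagnetic partition functions is as hard as approximately counting independent sets in bipartite graphs [9]. We do not know whether the logarithmic factor in Proposition 2.1 is necessary.

For $r>2$ we require the conjunctions in $\mathcal S$ to be candidates whether or not their subconjunctions are active. For arbitrary data, the gains of shorter features need not lead to them. If the samples are uniform over the strings with an even number of zeros in $S$, then $x_S$ has positive gain, while every feature supported on a proper subset of $S$ has none.
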